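\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Concavity of the Kikuchi approximation\\ is the threshold for tractable inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that concavity of the Kikuchi approximation decides whether a class of graphical models admits efficient approximate inference by any method. Fix a finite alphabet, an arity, a degree bound, and an open set of positive factors containing the constant factor, and allow arbitrary external fields. If every two-layer Kikuchi objective of every such model is concave in the node pseudomarginals, then Glauber dynamics mixes in $O(n\log n)$ steps and the partition function has an FPRAS, uniformly over compact sets of factors. If one of these objectives is not concave, then the log partition function cannot be approximated to within a small constant times $n$, unless $\mathrm{NP}=\mathrm{RP}$. On graphs of large girth the Bethe approximation alone decides the matter, and the threshold is an explicit eigenvalue condition on a single factor. We conclude with examples showing that this threshold differs from tree uniqueness, and that larger regions are needed on general graphs.
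\end{abstract}

\section{Introduction}

Graphical models describe a joint distribution through local factors, and many inference tasks reduce to estimating the log partition function. Variational methods estimate it by maximizing a Bethe or Kikuchi objective over locally consistent pseudomarginals~\cite{YFW}. A long line of work asks when this objective is concave~\cite{PA,WJW,Hes06,WF}. Loh and Wibisono~\cite{LW} gave a sufficient condition for arbitrary weights and region graphs, and proved it necessary for region graphs with two layers. Their condition does not involve the potentials, and the unweighted two-layer objective meets it only when each component has at most one cycle. They asked for approximation guarantees, and for a theory that takes the potentials into account.

Sufficient conditions involving the potentials are known for uniqueness of sum product fixed points~\cite{TJ,Hes04}. Leisenberger et al.~\cite{LKP} give such conditions for concavity in binary pairwise models, and propose concavity as an indicator of reliability. Guarantees for particular concave relaxations appear in~\cite{Ris,CS}. In all of this work, concavity is a favorable property of one method, and its failure says nothing about other methods.

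In this paper, we prove that concavity marks the boundary of tractability. We consider bounded-degree models with arbitrary external fields, whose factors come from an open set containing the constant factor. If all two-layer Kikuchi objectives in the class are concave, then Glauber dynamics mixes in $O(n\log n)$ steps (Theorem~\ref{ThmSuff}). Otherwise, the partition function is NP-hard to approximate even within an exponential factor (Theorem~\ref{ThmNec}). In particular, no such class has intermediate complexity. For graphs of large girth, we locate the boundary explicitly and show that the Bethe approximation is asymptotically exact all the way up to it (Theorem~\ref{ThmBethe}).

The closest precedent is the computational threshold for antiferromagnetic two-spin systems, which occurs at the uniqueness threshold of the regular tree~\cite{Wei,LLY,Sly,SS}. For larger alphabets, Galanis et al.~\cite{GSV} prove hardness for pairwise antiferromagnets under conditions on the dominant phases, and algorithms are given in~\cite{CLMM,LiYang}. For higher-order factors, Galanis and Goldberg~\cite{GG} prove hardness for symmetric Boolean factors at sufficiently large degree, while Bez\'akov\'a et al.~\cite{BGGGS} show that efficient algorithms can exist after strong spatial mixing fails. The classification with arbitrary fields in~\cite{CDG} concerns unbounded degree. To our knowledge, matching algorithms and hardness results were not known for general alphabets and arities at a fixed degree.

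The paper is organized as follows. Section~\ref{SecBackground} defines the models and approximations. Section~\ref{SecMain} states the main results. Section~\ref{SecSumProduct} relates them to the sum product algorithm, and Section~\ref{SecExamples} gives examples. Proofs are in the Appendix.

\section{Background and problem setup}
\label{SecBackground}

\subsection{Classes of models}

Fix an alphabet $\X$ of size $q\ge2$, an arity $r\ge2$, and a degree bound $\Delta\ge2$. A \emph{factor} is a function $\psi\colon\X^r\to(0,\infty)$. A \emph{model} $G$ consists of a set $V$ of $n$ variables, factors $\psi_a$ for $a\in F$, each acting on an ordered tuple of distinct variables, and \emph{fields} $h_v\colon\X\to\R$. Its Gibbs distribution is
\[
\mu(x)=\frac1Z\prod_{v\in V}e^{h_v(x_v)}\prod_{a\in F}\psi_a(x_a).
\]
The degree of a variable is the number of factors containing it, and two variables are neighbors if they share a factor. The girth of $G$ is that of its bipartite factor graph. For a set $\Gamma$ of factors, $\G(\Gamma)$ is the class of models with factors in $\Gamma$, degrees at most $\Delta$, and arbitrary fields.

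We call $\Gamma$ \emph{admissible} if it is open and contains the constant factor $1$. Thus factors may be perturbed slightly, and all sufficiently weak interactions are allowed. One example is the set of all factors with $\max\psi/\min\psi<\kappa$. Another is any open neighborhood of $\{1,\psi\}$.

\subsection{Kikuchi approximation}

A \emph{clustering} is a partition of $F$ into clusters. We write $\alpha$ both for a cluster and for its region, the set of variables that its factors contain. Let $\theta_\alpha$ be the sum of $\log\psi_a$ over the cluster, and let $d_v$ be the number of regions containing $v$. The two-layer Kikuchi objective is
\[
B(\tau)=\sum_\alpha\big\{\langle\theta_\alpha,\tau_\alpha\rangle+H(\tau_\alpha)\big\}+\sum_v\big\{\langle h_v,\tau_v\rangle+(1-d_v)H(\tau_v)\big\}.
\]
Here $\tau$ ranges over \emph{consistent} families of distributions, meaning that $\tau_\alpha$ has marginal $\tau_v$ at each $v\in\alpha$. The Kikuchi approximation to $\log Z$ is $B^*=\max_\tau B(\tau)$. When every cluster is a single factor, we call it the Bethe approximation.

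For fixed node pseudomarginals, $B$ is strictly concave in the $\tau_\alpha$. Following Welling and Teh~\cite{WT}, we eliminate these and define
\[
\Phi(m)=\max\{B(\tau)\colon\tau_v=m_v\text{ for all }v\}.
\]
We call the approximation \emph{concave} if $\Phi$ is concave on the set of strictly positive $m$. This depends on the factors, but not on the fields.

A family $\tau$ of distributions is a \emph{reparametrization} if, for some positive messages $M_{\alpha v}$,
\begin{equation}\label{EqnReparam}
\tau_v\propto e^{h_v}\prod_{\alpha\ni v}M_{\alpha v},\qquad
\tau_\alpha\propto e^{\theta_\alpha}\prod_{v\in\alpha}\frac{\tau_v}{M_{\alpha v}}.
\end{equation}
The \emph{fixed points} of the sum product algorithm are the consistent reparametrizations~\cite{YFW}.

\subsection{Glauber dynamics}

A step of Glauber dynamics resamples a uniformly chosen variable from its conditional law. We call the dynamics \emph{fast} on a class if, for some $C$, all models in the class and all $\epsilon\le1/2$, it is within total variation distance $\epsilon$ of $\mu$ after $Cn\log(n/\epsilon)$ steps from any start.

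For functions $f_v\colon\X\to\R$, write $W_f=\sum_vf_v(x_v)$ and $\|f\|^2=\sum_v\|f_v\|_\infty^2$. The \emph{susceptibility} $\chi(G)$ is the least constant such that $\Var_\mu W_f\le\chi(G)\|f\|^2$ for all $f$ and all fields. By duality, it is also the least constant such that, for all functions $W$ and all fields,
\begin{equation}\label{EqnDual}
\sum_v\delta_v(W)^2\le\chi(G)\Var_\mu W,\qquad\text{where }\ \delta_v(W)=\sum_{z\in\X}\big|\Cov_\mu(W,\one\{x_v=z\})\big|.
\end{equation}

\section{Main results and consequences}
\label{SecMain}

\subsection{Concavity is sufficient for tractability}
\label{SecSuff}

\begin{theorem}\label{ThmSuff}
Let $\Gamma$ be admissible, and suppose the Kikuchi approximation is concave for every clustering of every model in $\G(\Gamma)$. Then for every compact $\Gamma_0\subset\Gamma$, Glauber dynamics is fast on $\G(\Gamma_0)$, and $Z$ has a fully polynomial randomized approximation scheme (FPRAS) on $\G(\Gamma_0)$.
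\end{theorem}

The proof is in Appendix~\ref{AppSuff}. Concavity directly controls only the correlations among variables of degree less than $\Delta$, where a new factor can be attached, and a model may have no such variables. Deleting factors creates them, but may also destroy the correlations we want to bound. The main step (Lemma~\ref{LemCut}) deletes factors at random in a way that preserves the expected variance of a chosen statistic exactly.

\subsection{Concavity is necessary for tractability}
\label{SecNec}

\begin{theorem}\label{ThmNec}
Let $\Gamma$ be admissible, and suppose the Kikuchi approximation is not concave for some clustering of some model in $\G(\Gamma)$. Then there are $\gamma>0$ and a finite set $\Gamma_0\subset\Gamma$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $\log Z$ to within $\gamma n$ on $\G(\Gamma_0)$.

If the approximation that fails to be concave is a Bethe approximation, then for every $g$ the same holds on models of girth at least $g$, with $\gamma$ independent of $g$.
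\end{theorem}

The proof is in Appendix~\ref{AppNec}. As in Sly~\cite{Sly}, we reduce from Max-Cut using a random gadget with two phases. The usual difficulty is the second moment of the gadget's partition function. We avoid computing it by optimizing over all labelled ensembles of graph covers: for a nearly optimal ensemble, the second moment is automatically nearly tight.

\subsection{Threshold of concavity in the Bethe case}
\label{SecBethe}

A \emph{tilt} of $\psi$ is a distribution $\pi\propto\psi(x)\prod_ie^{g_i(x_i)}$. Define
\[
\lambda(\psi)=\sup_{\pi}\ \sup_{f_1,\dots,f_r}\ \frac{\Var_\pi\big(\sum_if_i(x_i)\big)}{\sum_i\Var_\pi f_i(x_i)}\in[1,r],
\]
where $\pi$ ranges over tilts. For binary variables, this is the supremum of the top eigenvalue of the $r\times r$ correlation matrix. A small relative change in $\psi$ causes a small relative change in all these variances, so $\lambda$ is continuous.

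\begin{proposition}\label{PropBethe}
The Bethe approximation is concave for every model in $\G(\Gamma)$ if and only if $\lambda(\psi)\le\frac{\Delta}{\Delta-1}$ for all $\psi\in\Gamma$.
\end{proposition}

If $\Gamma$ contains all factors, then $\sup\lambda=r$ and the condition forces $r=\Delta=2$. This agrees with the single-cycle condition of~\cite{LW,WF}. Our third result shows that on graphs of large girth, this condition is the computational threshold.

\begin{theorem}\label{ThmBethe}
Let $\Gamma_0$ be a compact set of factors, and let $\lambda_0=\max_{\psi\in\Gamma_0}\lambda(\psi)$.
\begin{enumerate}
\item[(a)] If $\lambda_0\le\frac{\Delta}{\Delta-1}$, there is $C$ such that the Bethe approximation satisfies $|B^*-\log Z|\le Cn\,g^{-1/5}$ for all models in $\G(\Gamma_0)$ of girth at least $g\ge16$.
\item[(b)] If $\lambda_0<\frac{\Delta}{\Delta-1}$, there is a constant $g_0$ such that, on the models in $\G(\Gamma_0)$ of girth at least $g_0$, Glauber dynamics is fast and $Z$ has an FPRAS.
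\item[(c)] If $\lambda_0>\frac{\Delta}{\Delta-1}$, the hardness conclusion of Theorem~\ref{ThmNec} holds at every girth, for every admissible $\Gamma\supset\Gamma_0$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{AppBethe}.

\section{Sum product algorithm}
\label{SecSumProduct}

The dichotomy also has a form that needs no complexity assumption. It is proved in Appendix~\ref{AppSumProduct}.

\begin{corollary}\label{CorFixed}
For admissible $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] The Kikuchi approximation is concave for every clustering of every model in $\G(\Gamma)$.
\item[(ii)] The sum product algorithm has a unique fixed point for every clustering of every model in $\G(\Gamma)$.
\item[(iii)] Glauber dynamics is fast on $\G(\Gamma_0)$ for every compact $\Gamma_0\subset\Gamma$.
\end{enumerate}
\end{corollary}

Hence a single finite model with two sum product fixed points certifies that every admissible class containing it is hard.

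\section{Examples}
\label{SecExamples}

Details for the following examples are in Appendix~\ref{AppExamples}.

\begin{example}[Pairwise models]\label{ExPair}
For $r=2$ and any alphabet, $\lambda(\psi)=1+\tanh J$, where
\[
J=\frac14\max_{x,x',y,y'}\log\frac{\psi(x,y)\psi(x',y')}{\psi(x,y')\psi(x',y)}.
\]
The threshold is $(\Delta-1)\tanh J=1$. For the Ising model, this is the tree uniqueness threshold.
\end{example}

\begin{example}[Beyond tree uniqueness]\label{ExStar}
Let $\X=\{\pm1\}$, $\Delta=2$, and $\psi=\exp(\beta x_1(x_2+\dots+x_r))$ with $\beta>0$. The threshold is $\tanh\beta=(2r-3)^{-1/2}$. The class contains the Ising model on the $(r-1)$-ary tree, which loses uniqueness at $\tanh\beta=(r-1)^{-1}$. For $r\ge3$, Theorem~\ref{ThmBethe}(b) therefore applies well after uniqueness on trees has failed.
\end{example}

\begin{example}[Larger regions are needed]\label{ExCluster}
For $q=2$, $r=4$ and every large even $\Delta$, there is an admissible $\Gamma$ with $\lambda(\psi)<\frac{\Delta}{\Delta-1}$ throughout, for which some clustering into pairs of factors is not concave. This class is tractable at large girth and hard on general graphs.
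\end{example}

\section{Discussion}

We have shown that for admissible classes with arbitrary fields, concavity of the Kikuchi approximation, uniqueness of sum product fixed points, and fast mixing are equivalent, and that inference is NP-hard when they fail.

Some hypothesis like admissibility is necessary. Attractive models can have nonconcave Bethe approximations, yet their partition functions admit subexponential-time approximation~\cite{LY}. Theorem~\ref{ThmNec} shows that arbitrarily small perturbations, together with arbitrarily weak interactions of both signs, make such models NP-hard.

Two directions remain open. First, the criterion for general graphs involves regions of unbounded size. Its failure has a finite certificate, but we do not know whether it is decidable. Second, our proofs use positive factors and unrestricted fields. It would be interesting to find the analogous dichotomy with hard constraints, or with a fixed field.

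\appendix

\section{Preliminaries}

We write $D$ for KL divergence. Positive constants $c,C$ may change from line to line. They may depend on $q,r,\Delta$ and the sets of factors under discussion, but not on $n$ or the fields. Let $p_v\propto e^{h_v}$. When the factors lie in a compact set, the law of $x_v$ under $\mu$, given any set of other variables, is within a constant factor of $p_v$. Conditioning on variables is a limit of strong fields, so variance bounds that hold for all fields also hold after conditioning.

We use Azuma's inequality in the following form. Let $Y$ be a function of independent uniform permutations of total length $T$, and suppose one transposition changes $Y$ by at most $b$. Then
\begin{equation}\label{EqnAzuma}
\E e^{t(Y-\E Y)}\le e^{t^2b^2T/2}\qquad\text{for all }t\in\R.
\end{equation}

\begin{lemma}\label{LemBasic}
Fix a model and a clustering.
\begin{enumerate}
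\item[(a)] For each reparametrization $\tau$ there is a number $\kappa$ such that, for all consistent $\sigma$,
\begin{equation}\label{EqnIdentity}
B(\sigma)=\kappa-\sum_\alpha D(\sigma_\alpha\|\tau_\alpha)+\sum_v(d_v-1)D(\sigma_v\|\tau_v).
\end{equation}
\item[(b)] Every maximizer of $B$ is a fixed point. If $\Phi$ is concave, every fixed point is a maximizer.
\item[(c)] If $\Phi$ is not concave, then for some fields $B$ has two maximizers with different node marginals.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by substituting~\eqref{EqnReparam}.

For (b), write $B$ as a linear function plus $\sum_vH(\tau_v)-\sum_\alpha D(\tau_\alpha\|\prod_{v\in\alpha}\tau_v)$. If $\tau_v(z)=0$, reset $x_v$ to $z$ with probability $\epsilon$ in every distribution. The divergences do not increase, the linear part changes by $O(\epsilon)$, and $H(\tau_v)$ gains $\epsilon\log(1/\epsilon)-O(\epsilon)$. So a maximizer has positive $\tau_v$. Mixing $\tau_\alpha$ with $\prod_v\tau_v$ shows in the same way that $\tau_\alpha$ is positive. Lagrange multipliers then give~\eqref{EqnReparam}. Conversely, if $\tau$ is a fixed point, (a) gives $\Phi(m)\le B(\tau)+\sum_v(d_v-1)D(m_v\|\tau_v)$, with equality at $m=(\tau_v)$. The sum vanishes to second order there, so a concave $\Phi$ is maximized there.

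For (c), choose a positive $m$ at which $\Phi$ lies strictly below its concave envelope. Since $\Phi$ is upper semicontinuous, the envelope's value at $m$ is a convex combination of values $\Phi(m^j)$, at two or more distinct points with barycenter $m$. Subtract from the fields a supergradient of the envelope at $m$. Then every $m^j$ maximizes $\Phi$.
\end{proof}

The next lemma is a form of the equivalence between spectral independence under all tilts and entropic independence~\cite{AJKPV}. For a positive function $\psi$ of any number of variables, let $\Phi_\psi(m)$ be the maximum of $\langle\log\psi,\nu\rangle+H(\nu)$ over distributions $\nu$ with marginals $m_i$.

\begin{lemma}\label{LemEigen}
For $w>0$, the function $\Phi_\psi(m)-w\sum_iH(m_i)$ is concave if and only if $w\lambda(\psi)\le1$. In that case $w\sum_iD(\nu_i\|\pi_i)\le D(\nu\|\pi)$ for every tilt $\pi$ and every distribution $\nu$.
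\end{lemma}

\begin{proof}
Tilts correspond smoothly and bijectively to their marginals, and they attain the maximum defining $\Phi_\psi$. Given a tilt $\pi$, our function equals an affine function plus
\begin{equation}\label{EqnRemainder}
w\sum_iD(m_i\|\pi_i)-\min\{D(\nu\|\pi)\colon\nu_i=m_i\text{ for all }i\}.
\end{equation}
Along the marginals of the tilts $\pi e^{tW_f}$, this is $\frac{t^2}2\{w\sum_i\Var\E[W_f|x_i]-\Var W_f\}+O(t^3)$. On centered functions, $W\mapsto(\E[W|x_i])_i$ is the adjoint of $f\mapsto W_f$. So these coefficients are nonpositive for all $f$ and $\pi$ exactly when $w\lambda(\psi)\le1$. In that case~\eqref{EqnRemainder} is concave and vanishes to second order at $(\pi_i)$, so it is nonpositive.
\end{proof}

\section{Proofs for Section~\ref{SecSuff}}
\label{AppSuff}

A \emph{link} is a factor depending on only two of its arguments, with the other $r-2$ attached to fresh variables. All links close enough to $1$ belong to $\Gamma$. Adding to a region a variable on which $\theta_\alpha$ does not depend leaves $\Phi$ unchanged, so we may add or ignore such variables.

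\subsection{Variables of small degree}

\begin{lemma}\label{LemPorts}
Under the hypothesis of Theorem~\ref{ThmSuff}, there is $K_0$ with the following property. For any model in $\G(\Gamma)$, distinct variables $v_i$ of degree less than $\Delta$, functions $\xi_i(x_{v_i})\in[-1,1]$, and any $W$,
\[
\sum_i\Cov_\mu(W,\xi_i)^2\le K_0\Var_\mu W.
\]
\end{lemma}

\begin{proof}
At the cost of a factor of $4$, assume that $W$ and all $\xi_i$ have mean zero. Take two copies of the model, and join the two copies of $v_i$ by the link $1+\epsilon\xi_i(z)\xi_i(z')$, where $\epsilon>0$ depends only on $\Gamma$. Make each copy a cluster and each link a cluster. A fixed point $\tau$ is given by $\mu$ on each copy, $\mu_v$ on each node, and
\[
\tau_i(z,z')=\mu_{v_i}(z)\mu_{v_i}(z')\big(1+\epsilon\xi_i(z)\xi_i(z')\big)
\]
on link $i$. By Lemma~\ref{LemBasic}(b), it maximizes $B$.

Let $u_i=\E[W|x_{v_i}]$, $b_i=\E[W\xi_i]$ and $s_i=\E\xi_i^2\le1$, and set $w_i=u_i-\frac{\epsilon b_i}{1+\epsilon s_i}\xi_i$. Under $\tau_i$, the function $w_i(z)+w_i(z')$ has conditional mean $u_i$ given either argument, and its second moment is
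\[
2\E[w_iu_i]=2\E u_i^2-\frac{2\epsilon b_i^2}{1+\epsilon s_i}.
\]
Multiply each copy of $\mu$ by $1+tW$ and each $\tau_i$ by $1+t(w_i(z)+w_i(z'))$. The resulting family is consistent. By~\eqref{EqnIdentity}, the coefficient of $t^2$ in its objective value is
\[
-\E W^2-\sum_i\Big(\E u_i^2-\frac{\epsilon b_i^2}{1+\epsilon s_i}\Big)+\sum_i\E u_i^2.
\]
This must be nonpositive, so $\sum_ib_i^2\le(1+1/\epsilon)\E W^2$.
\end{proof}

\subsection{Deleting factors without losing variance}

A \emph{product function} on $\X^r$ has the form $\prod_i\phi_i(z_i)$ with $0<\phi_i\le1$. For a linear functional $\ell$ on functions on $\X^r$, let $\|\ell\|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{LemProduct}
Let $\Gamma_0$ be compact. There is $c>0$ such that, whenever $\ell\ne0$ and $\ell(\psi)=0$ for some $\psi\in\Gamma_0$, there are a product function $\phi$ and a function $\xi$ of one coordinate with
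\[
|\xi|\le1,\qquad\ell(\phi)=0,\qquad\ell(\phi\xi)\ge c\|\ell\|_1.
\]
\end{lemma}

\begin{proof}
Since $\psi>0$, the functional $\ell$ has coefficients of both signs. It is therefore positive at one product function and negative at another. Pass from the first to the second by replacing one $\phi_i$ at a time. After a generic perturbation of the two endpoints, $\ell$ is nonzero at every stage. At some step, say coordinate $i$, the sign changes. On that segment there is a product function $\phi$ with $\ell(\phi)=0$, and the vector $w(z)=\ell(\phi\,\one\{z_i=z\})$ is nonzero because $\ell$ is not constant on the segment. Since $w$ sums to zero, it has entries of both signs. Take $\xi=\operatorname{sign}w$.

For $\ell'$ near $\ell$, the corresponding vector $w'$ has positive and negative parts bounded away from zero. Scale $\phi_i$ down on the support of the larger part to restore the zero sum. This gives one constant $c$ for a neighborhood of $\ell$. The functionals in question with $\|\ell\|_1=1$ form a compact set, so one constant works for all of them.
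\end{proof}

The next lemma splits a measure repeatedly while holding one expectation fixed. This idea comes from the localization lemma of Lov\'asz and Simonovits~\cite{LS}.

\begin{lemma}\label{LemCut}
Let $\Gamma$ be open and $\Gamma_0\subset\Gamma$ compact. Given a model in $\G(\Gamma_0)$ and a function $W$ with $\E_\mu W=0$, there is a random model in $\G(\Gamma)$, obtained by deleting some factors, perturbing others, and changing fields, whose Gibbs distribution $\nu$ satisfies the following.
\begin{enumerate}
\item[(a)] $\E\nu=\mu$, and $\E_\nu W=0$ for every outcome.
\item[(b)] Each deleted factor $a$ comes with a variable $v_a\in a$ and a function $\xi_a(x_{v_a})\in[-1,1]$. Setting $\xi_a=0$ when $a$ is not deleted, we have $\E\big[\E_\nu(W\xi_a)\big]\ge c\,\delta_v(W)$ for all $a$ and all $v\in a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $p>0$ so that $\psi-p\phi\in\Gamma$ for all $\psi\in\Gamma_0$ and all product functions $\phi$. Process the factors one at a time. When we reach $a$, let $\nu$ be the current distribution, with $\E_\nu W=0$, and define
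\[
\ell(\phi)=\E_\nu\big[W\phi(x_a)/\psi_a(x_a)\big].
\]
Then $\ell(\psi_a)=0$. If $\ell=0$, do nothing. Otherwise take $\phi$ and $\xi$ from Lemma~\ref{LemProduct}. With probability $\E_\nu[p\phi/\psi_a]$, delete $a$, absorb $\phi$ into the fields, and set $\xi_a=\xi$. With the remaining probability, replace $\psi_a$ by $\psi_a-p\phi$.

The current distribution is a martingale. The mean of $W$ stays zero because $\ell(\phi)=\ell(\psi_a-p\phi)=0$. This proves (a). The martingale property also gives, for the final $\nu$,
\[
\E\big[\E_\nu(W\xi_a)\big]=p\,\E\,\ell(\phi\xi)\ge c\,\E\|\ell\|_1\ge c\,\|\E\ell\|_1
=c\sum_{z\in\X^r}\frac{|\E_\mu[W\one\{x_a=z\}]|}{\psi_a(z)}.
\]
The last sum is at least $\delta_v(W)/\max\psi_a$.
\end{proof}

\subsection{From susceptibility to mixing}

Let $\Lg=\sum_v(I-P_v)$, where $P_v$ is conditional expectation given all variables except $v$. The next lemma combines techniques from~\cite{ALO,CLV,AJKPV,CE}. We give a proof because the fields are unbounded.

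\begin{lemma}\label{LemMix}
Let $\Gamma_0$ be compact, and let $G\in\G(\Gamma_0)$ have $\chi(G)\le K$. The following hold for all fields, with constants that may also depend on $K$.
\begin{enumerate}
\item[(a)] If $g_v$ depends only on variables within distance $R$ of $v$, then $\Var(\sum_vg_v)\le C_R\sum_v\|g_v\|_\infty^2$.
\item[(b)] $\Var W\le C\langle W,\Lg W\rangle_\mu$ for all $W$, and Glauber dynamics is fast.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By splitting the sum into a bounded number of parts, we may assume that the $g_v$ depend on disjoint sets $S_v$. Let $W=\sum_vg_v$ and $X\sim\mu$. Observe the processes $Y_t(u,z)=t\one\{X_u=z\}+B_t(u,z)$, where the $B_t(u,z)$ are independent Brownian motions. The posterior $\mu_t$ is $\mu$ with the fields $Y_t$ added. The martingale $\E_{\mu_t}W$ accumulates quadratic variation at rate
\[
\sum_{u,z}\Cov_{\mu_t}(W,\one\{x_u=z\})^2\le K\Var_{\mu_t}W,
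\]
by~\eqref{EqnDual}. Hence $\Var_\mu W\le e^K\,\E\Var_{\mu_1}W$. Given $X$, the estimates $\sum_zg_v(z)\prod_{u\in S_v}Y_1(u,z_u)$ of $g_v(X)$ are independent and unbiased, with variance at most $C_R\|g_v\|_\infty^2$. The posterior mean of $W$ is at least as accurate as their sum, which proves (a).

(b) Let $I$ be a set of pairwise nonadjacent variables, and let each $f_v$ have mean zero. The conditional mean of $f_v$ given the neighbors of $v$ is bounded in absolute value by $C\,\E|f_v|$. Conditioning on the variables outside $I$ and using (a) gives $\Var(\sum_{v\in I}f_v)\le C\sum_{v\in I}\Var f_v$. Since $V$ is a bounded union of such sets, $\Var W_f\le K'\sum_v\Var f_v$ for a constant $K'$ and all fields. By Lemma~\ref{LemEigen},
\begin{equation}\label{EqnEI}
\sum_vD(\nu_v\|\mu_v)\le K'D(\nu\|\mu)\qquad\text{for all }\nu,
\end{equation}
and the same holds after conditioning on any set of variables.

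Draw $X\sim\nu$ and reveal each coordinate at an independent exponential time of rate one. Let $D_t$ be the expected divergence between $\nu$ and $\mu$, both conditioned on the values revealed by time $t$. The chain rule and~\eqref{EqnEI} give $D_t'\ge-K'D_t$, so $D(\nu\|\mu)\le e^{K'T}D_T$.

At time $T$, the conditioned $\mu$ is a product over the connected components $S$ of the unrevealed set. On each component it is within a factor $e^{C|S|}$ of a product measure. Let $S(v)$ be the component of $v$, and let $\mathcal E_v=\E_\nu D\big(\nu(\cdot|X_{-v})\,\|\,\mu(\cdot|X_{-v})\big)$. Tensorization of entropy and the Holley--Stroock perturbation lemma give
\[
D_T\le\sum_v\E\big[e^{C|S(v)|}\one\{v\text{ unrevealed}\}\big]\,\mathcal E_v.
\]
At most $(e\Delta r)^k$ connected sets of size $k$ contain $v$, and each is unrevealed with probability $e^{-Tk}$. For a large constant $T$, the expectations above are thus at most one, and $D(\nu\|\mu)\le C\sum_v\mathcal E_v$.

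Linearizing at $\nu=\mu$ gives the variance inequality. By convexity and the chain rule, one Glauber step reduces $D(\nu\|\mu)$ by at least $\frac1n\sum_v\mathcal E_v\ge D(\nu\|\mu)/(Cn)$. After $\lceil n\log(2n/\epsilon)\rceil$ steps, every variable has been updated with probability at least $1-\epsilon/2$. Given such a sequence of updated sites, any configuration $x$ has probability at most $\prod_vCp_v(x_v)\le e^{Cn}\mu(x)$, so the divergence is at most $Cn$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmSuff}}

Take $G\in\G(\Gamma_0)$ and $W$ with mean zero, and apply Lemma~\ref{LemCut}. Each $v_a$ has degree less than $\Delta$ in the new model, and each variable occurs as $v_a$ at most $\Delta$ times. By Lemma~\ref{LemPorts},
\[
c^2\sum_a\max_{v\in a}\delta_v(W)^2\le\E\sum_a\Cov_\nu(W,\xi_a)^2\le\Delta K_0\,\E\big[\E_\nu W^2\big]=\Delta K_0\Var_\mu W.
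\]
Variables that lie in no factor are covered directly by Lemma~\ref{LemPorts}. Hence $\chi(G)\le C$ by~\eqref{EqnDual}, and Lemma~\ref{LemMix} shows that Glauber dynamics is fast.

To estimate $Z$, insert the factors one at a time. Each ratio of consecutive partition functions is the expectation of a factor under a model in $\G(\Gamma_0)$. The factors are bounded above and below, so sampling gives an FPRAS. \qed

\section{Proofs for Section~\ref{SecNec}}
\label{AppNec}

\subsection{Two maximizers force a jump in the true marginals}

\begin{lemma}\label{LemJump}
Suppose that for some model $G$ and clustering, $B$ has two maximizers with different node marginals. There is $c>0$, depending on $G$, such that for every $s>0$ there are arbitrarily large models built from the factors of $G$, with degrees at most $\Delta$, and functions $|f_v|\le1$, for which
\[
A'(s)-A'(-s)\ge cn,\qquad\text{where }\ A(t)=\log\big(Z\,\E_\mu e^{tW_f}\big).
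\]
In the Bethe case, these models can have arbitrarily large girth.
\end{lemma}

\begin{proof}
\emph{Labelled families.} A labelled family $\sigma$ is a consistent family on an alphabet $\X\times\mathcal A$, where $\mathcal A$ is any finite set of labels. Write $(X,L)$ for the two components. Define $B(\sigma)$ as before, using the conditional entropies $H(X_\alpha|L_\alpha)$ and $H(X_v|L_v)$. Let $\bar B$ be its supremum over all $\mathcal A$ and $\sigma$. Then $B^*\le\bar B<\infty$. For two labelled families, put
\[
d(\sigma,\sigma')=\sum_v\E\big\|\sigma_v(\cdot|L_v)-\sigma'_v(\cdot|L'_v)\big\|_1,
\]
where $L_v$ and $L_v'$ are drawn independently.

We claim that for some $c_1>0$ and every $\eta>0$, there are $\sigma,\sigma'$ with values above $\bar B-\eta$ and $d(\sigma,\sigma')>c_1$. If $\bar B=B^*$, take the two maximizers with trivial labels. If $\bar B>B^*$, take $\sigma'=\sigma$. Indeed, suppose $d(\sigma,\sigma)\to0$ along a maximizing sequence. Then $H(X_v|L_v)-H(X_v)\to0$, while $H(X_\alpha|L_\alpha)\le H(X_\alpha)$. Forgetting the labels would give $\bar B\le B^*$.

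By continuity, we may take $\sigma$ and $\sigma'$ rational. Append to each family an independent copy of the other's labels, and call the pair $(L,L')$ the new label $L$. The values are unchanged, and the two families now have the same label marginals. Let $f_{v,l}(z)$ be the sign of $\sigma_v(z|l)-\sigma_v'(z|l)$. Let $y$ and $y'$ be the means of $\sum_vf_{v,L_v}(X_v)$ under $\sigma$ and $\sigma'$. Then $y-y'>c_1$.

\emph{Random covers.} Let $N$ be a large multiple of all denominators. Make $N$ copies of each variable and of each cluster. Give them labels and tuples of labels, respectively, with empirical distributions equal to the common label marginals. For each $v\in\alpha$, attach the copies of $\alpha$ to the copies of $v$ by an independent uniform bijection that respects the label at $v$. A copy of $v$ with label $l$ receives the field $h_v$ and the function $f_{v,l}$.

The empirical distributions of a configuration form a labelled family $\varsigma$, called its type. Let $Z_\varsigma$ be the total weight of configurations of that type. We count as in Vontobel~\cite{Von}, up to factors polynomial in $N$. There are $e^{NH(X_v|L_v)}$ ways to assign values to the copies of $v$, and $e^{NH(X_\alpha|L_\alpha)}$ ways for the copies of $\alpha$. The bijection for $v\in\alpha$ respects these values with probability $e^{-NH(X_v|L_v)}$. Therefore
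\[
\E Z_\varsigma=e^{NB(\varsigma)+O(\log N)},\qquad\E Z\le e^{N\bar B+O(\log N)}.
\]
The same count applies to pairs of configurations. Since $H(X,X'|L)=H(X|L)+H(X'|X,L)$, the exponent of a pair type is the sum of the values of two labelled families, the second having label $(X,L)$. Each value is at most $\bar B$, so
\[
\E Z^2\le e^{2N\bar B+O(\log N)}.
\]

By the Paley--Zygmund inequality, $Z_\sigma\ge\frac12\E Z_\sigma$ with probability at least $e^{-3\eta N}$ for large $N$. On that event, $A(s)\ge N(\bar B-2\eta+sy)$. A transposition in one bijection changes $A(s)$ by at most a constant depending only on $G$. So~\eqref{EqnAzuma}, applied to this event and to its analogue for $\sigma'$, gives
\[
\E A(s)\ge N(\bar B+sy-C\sqrt\eta),\qquad\E A(-s)\ge N(\bar B-sy'-C\sqrt\eta),
\]
with $C$ independent of the labels. Also $\E A(0)\le\log\E Z$. Taking $\eta$ small in terms of $s$, and then $N$ large, we obtain
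\[
\E\big[A(s)+A(-s)-2A(0)\big]\ge c_1sN/2.
\]
In the Bethe case, the expected number of cycles shorter than a given $g$ stays bounded as $N\to\infty$, because every nonempty label class has size proportional to $N$. Deleting one factor from each such cycle changes the left side by $O(1)$. Finally, convexity gives $A(s)+A(-s)-2A(0)\le s(A'(s)-A'(-s))$, so some outcome has the required property.
\end{proof}

\subsection{The gadget}

A \emph{gadget} is a model in $\G(\Gamma)$, with Gibbs distribution $\nu$, together with \emph{ports} $\xi_1,\dots,\xi_m$. Each port is a function of one variable with values in $[-1,1]$, and we require that attaching one link at every port keeps all degrees at most $\Delta$. Write $S=\sum_i\xi_i$.

\begin{lemma}\label{LemGadget}
Under the hypothesis of Theorem~\ref{ThmNec}, there is a sequence of gadgets with $m\ge cn\to\infty$ and $3\mid m$, such that
\[
\Lambda_k(t)=\frac1m\log\E_\nu e^{tS}
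\]
converges to a convex function $\Lambda$ whose one-sided derivatives at $0$ are $\pm b$, with $b>0$. In the Bethe case, the girths tend to infinity.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{LemBasic}(c) and~\ref{LemJump}, with $s\to0$ and $n\to\infty$. Let $\mu^\pm\propto e^{\pm sW_f}\mu$, and apply Lemma~\ref{LemCut} to $\mu^-$ with $W=\mu^+/\mu^--1$. Here $\delta_v(W)=\|\mu_v^+-\mu_v^-\|_1$. These numbers sum to at least $cn$, and variables in no factor contribute only $O(sn)$. Take the $\xi_a$ of the deleted factors as ports. For some outcome,
\[
\E_{\nu^+}S-\E_\nu S\ge cn,\qquad\text{where }\ \nu^+=(1+W)\nu.
\]
By Lemma~\ref{LemCut}(a), $\nu^+$ is a probability distribution. It is proportional to $e^{2sW_f}\nu$, so $D(\nu^+\|\nu)\le4sn$. The display forces $m\ge cn/2$, and clearly $m\le\Delta n$. Discard at most two ports so that $3\mid m$.

The Gibbs variational principle gives $m\Lambda_k(t)\ge\max\{t\,\E_\nu S,\ t\,\E_{\nu^+}S-4sn\}$. The $\Lambda_k$ are convex, $1$-Lipschitz, and zero at the origin. So a subsequence converges, and the limit has a corner at $0$. Subtract from each $\xi_i$ the average of the two one-sided derivatives, and divide by two.
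\end{proof}

\subsection{Proof of Theorem~\ref{ThmNec}}

For a graph $G_0$ with $N$ vertices and maximum degree three, let
\[
Q=\max_{y\in\{\pm1\}^N}\Big(-\sum_{uw\in E(G_0)}y_uy_w\Big).
\]
Max-Cut is APX-hard on these graphs~\cite{AK}, so for some $\delta_0>0$ it is NP-hard to approximate $Q$ within $\delta_0N$.

Fix a small $\delta>0$. Choose $\epsilon\le\delta$ so small that $\Lambda(t)\le(b+\delta/4)|t|$ for $|t|\le\epsilon$, and that all links $e^{-\epsilon\xi\xi'}$ with $|\xi|,|\xi'|\le1$ lie in $\Gamma$. Then fix a gadget far enough along the sequence of Lemma~\ref{LemGadget}.

Place a copy of the gadget at each vertex of $G_0$. Order its ports uniformly at random, split them into three equal blocks, and assign distinct blocks to the incident edges. For each edge, join corresponding ports $\xi,\xi'$ of its two blocks by the link $e^{-\epsilon\xi\xi'}$. Let $J(x)$ be the sum of the logarithms of the links, and let $Z_0$ be the partition function with all links replaced by $1$. Then $Z_0$ is known, and $Z/Z_0=\E_{\nu^{\otimes N}}e^J$. For fixed $x$, the mean of $J$ over the orderings is
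\[
\bar J(x)=-\frac{\epsilon m}3\sum_{uw\in E(G_0)}y_uy_w,\qquad y_u=S_u/m,
\]
where $S_u$ is the value of $S$ in copy $u$. A transposition changes $J$, and hence $\log Z$, by at most $4\epsilon$. In the rest of the proof, $O(\cdot)$ hides only absolute constants.

\emph{Upper bound.} By~\eqref{EqnAzuma}, the mean of $e^J$ over the orderings is at most $\exp(\bar J+O(\epsilon^2mN))$. Clipping each $y_u$ to $[-b,b]$ and using multilinearity gives
\[
\bar J\le\frac{\epsilon mb^2}3Q+\epsilon\sum_u(|S_u|-bm)_+.
\]
Moreover, for a large enough gadget,
\[
\E_\nu e^{\epsilon(|S|-bm)_+}\le1+e^{m(\Lambda_k(\epsilon)-\epsilon b)}+e^{m(\Lambda_k(-\epsilon)-\epsilon b)}\le e^{\delta\epsilon m}.
\]
By Jensen's inequality, $\E\log(Z/Z_0)\le\frac{\epsilon mb^2}3Q+O(\delta\epsilon mN)$.

\emph{Lower bound.} Let $t=\delta\epsilon$ and $\nu_\pm\propto e^{\pm tS}\nu$, so that $D(\nu_\pm\|\nu)\le2tm$. The mean of $S/m$ under $\nu_+$ lies between $\Lambda_k(t)/t$ and $(\Lambda_k(2t)-\Lambda_k(t))/t$, so it is within $\delta$ of $b$. Likewise, the mean under $\nu_-$ is within $\delta$ of $-b$. Assign $\nu_\pm$ to the vertices according to an optimal $y$, and use their product in the Gibbs variational principle. This gives $\E\log(Z/Z_0)\ge\frac{\epsilon mb^2}3Q-O(\delta\epsilon mN)$.

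\emph{Conclusion.} By~\eqref{EqnAzuma}, with probability at least $0.99$,
\begin{equation}\label{EqnReduction}
\log(Z/Z_0)=\frac{\epsilon mb^2}3Q+O(\delta\epsilon mN).
\end{equation}
The model has at most $CmN$ variables, where $C$ is the same for all gadgets in the sequence. Put $\gamma=\delta\epsilon/C$. An estimate of $\log Z$ within $\gamma n$ determines $Q$ within $O(\delta/b^2)N$, which is less than $\delta_0N$ for small $\delta$. Such an algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. The construction uses finitely many factors and fields. Since $\Gamma$ is open, they may be rounded to rationals without affecting~\eqref{EqnReduction}.

In the Bethe case, take the gadget to have girth at least $g$. Exploring to distance $g$ from a link reveals a bounded number of other links, so the link lies on a cycle shorter than $g$ with probability at most $C_g/m$. Delete all such links, keeping their variables. This changes $\log Z$ by at most $C_g\epsilon N$ in expectation, which is absorbed in~\eqref{EqnReduction} when $m$ is large. \qed

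\section{Proofs for Section~\ref{SecBethe}}
\label{AppBethe}

\subsection{Proof of Proposition~\ref{PropBethe}}

We allocate the node entropies among the factors, as in~\cite{Hes06,LW}. For any $w$, up to a linear function,
\begin{equation}\label{EqnSplit}
\Phi(m)=\sum_a\Big\{\Phi_{\psi_a}(m)-w\sum_{v\in a}H(m_v)\Big\}+\sum_v\big(1-(1-w)d_v\big)H(m_v).
\end{equation}
Take $w=1-1/\Delta$. If $w\lambda(\psi)\le1$ on $\Gamma$, every term is concave by Lemma~\ref{LemEigen}. Conversely, place $\Delta$ copies of $\psi$ on the same $r$ variables. The second sum vanishes, so concavity forces $w\lambda(\psi)\le1$. \qed

Theorem~\ref{ThmBethe}(c) follows from this proposition and Theorem~\ref{ThmNec}.

\subsection{Proof of Theorem~\ref{ThmBethe}(a)}

We show that the true marginals nearly maximize $\Phi$, and then integrate along a path of fields, in the spirit of~\cite{DMS}.

\emph{A nearly consistent reparametrization.} Let $X\sim\mu$ and $0\le j<k=\lfloor g/8\rfloor$. Let $\tau_v^j$ be the conditional law of $x_v$ given the values of $X$ at distance more than $j$ from $v$. Define $\tau_a^j$ in the same way, using distance from the set $a$, and let $\tau^j_{a,v}$ be its marginal at $v$. In each case, the factors meeting the unconditioned variables form a tree. Hence $\tau^j$ has the form~\eqref{EqnReparam}, where $M_{av}$ is the message from the branch through $a$ in the tree around $v$. These messages satisfy $\max M_{av}/\min M_{av}\le\max\psi_a/\min\psi_a$. So $\tau_v^j$ and $\tau_a^j$ are within constant factors of $p_v$ and $\prod_{v\in a}p_v$. The same holds for any fixed point.

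The sequence $\tau_v^0,\tau_{a,v}^0,\tau_v^1,\tau_{a,v}^1,\dots$ is a reverse martingale, so $\sum_j\E\|\tau^j_{a,v}-\tau^j_v\|_2^2\le1$. Therefore, for some $j$, the family $\tau=\tau^j$ satisfies
\[
\E R\le Cn\,g^{-1/2},\qquad\text{where }\ R=\sum_a\sum_{v\in a}\|\tau_{a,v}-\tau_v\|_1.
\]

\emph{Near optimality.} Let $\sigma$ maximize $B$, and let $w=1-1/\Delta$. By~\eqref{EqnIdentity}, Lemma~\ref{LemEigen}, and the inequality $d_v-1\le wd_v$,
\[
B^*\le\kappa+w\sum_a\sum_{v\in a}\Big\langle\sigma_v,\log\frac{\tau_{a,v}}{\tau_v}\Big\rangle\le\kappa+CR.
\]
The last step uses $\log u\le u-1$ and $\sigma_v\le C\tau_v$.

Now apply to each coordinate of $\tau_a$, independently, the kernel of an optimal coupling from $\tau_{a,v}$ to $\tau_v$. The result $\tilde\tau_a$ has marginals $\tau_v$, satisfies $\tilde\tau_a\le C\prod_v\tau_v\le C\tau_a$, and has $\|\tilde\tau_a-\tau_a\|_1\le\sum_{v\in a}\|\tau_{a,v}-\tau_v\|_1$. Since the density is bounded, $D(\tilde\tau_a\|\tau_a)\le C\|\tilde\tau_a-\tau_a\|_1$. So~\eqref{EqnIdentity} gives $\Phi((\tau_v))\ge\kappa-CR\ge B^*-CR$. As $\E\tau_v=\mu_v$ and $\Phi$ is concave,
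\begin{equation}\label{EqnNearOpt}
\Phi((\mu_v))\ge B^*-\eta n,\qquad\eta=Cg^{-1/2}.
\end{equation}

\emph{Integration.} Choose $z_v$ maximizing $h_v$, and add $t\one\{x_v=z_v\}$ to each field. Write $A(t)$ and $B^*(t)$ for the resulting log partition function and Bethe value. By~\eqref{EqnNearOpt},
\[
B^*(t')\ge B^*(t)+(t'-t)A'(t)-\eta n\qquad\text{for all }t,t'.
\]
The convex function $A$ satisfies the same inequality with $\eta=0$, and $0\le A'\le n$. Divide $[0,T]$ into $N$ equal intervals and use both inequalities in both directions on each. This gives
\[
\big|(B^*-A)(T)-(B^*-A)(0)\big|\le(T/N+N\eta)n.
\]
At $t=T$, the log weight of a configuration $x$ is at most that of $z$ minus $(T-C)\,|\{v\colon x_v\ne z_v\}|$. This bound is a sum of inequalities for single factors and fields, so it holds in mean under any consistent family. The Bethe entropy is at most $\sum_vH(\tau_v)$. Hence $A(T)$ and $B^*(T)$ both exceed the log weight of $z$ by an amount in $[0,Cne^{-T}]$. Taking $T=\log g$ and $N=\lceil g^{1/4}\rceil$ gives $|B^*-\log Z|\le Cn\,g^{-1/4}\log g$. \qed

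\subsection{Proof of Theorem~\ref{ThmBethe}(b)}

Take $w=1/\lambda_0$ in~\eqref{EqnSplit}. Then $\Phi-\rho\sum_vH(m_v)$ is concave, where $\rho=1-\Delta(1-w)>0$. So $\Phi(m)\le B^*-\rho\sum_vD(m_v\|m_v^*)$, where $m^*$ is the maximizer. By Pinsker's inequality, adding the fields $\pm sf$ raises $B^*$ by at most $\pm s\langle f,m^*\rangle+s^2\|f\|^2/(2\rho)$. Let $A(s)=\log\E_\mu e^{sW_f}$. By part (a), every model in $\G(\Gamma_0)$ of girth at least $g$ satisfies
\begin{equation}\label{EqnSecondDiff}
A(s)+A(-s)\le s^2\|f\|^2/\rho+Cn\,g^{-1/5}.
\end{equation}

We claim that $\chi(G)\le K:=1/\rho+4$ when $g$ is large. The result then follows from Lemma~\ref{LemMix}, as in the proof of Theorem~\ref{ThmSuff}. To use~\eqref{EqnSecondDiff}, we must reduce to the case where $n\le C\|f\|^2$ and the variance stays large over a fixed range of $s$.

Suppose the claim fails, and take a counterexample $G$ with the fewest factors. Deleting one factor changes all variances by a bounded ratio, so $\chi(G)\le CK$. Hence Lemma~\ref{LemMix} applies to $G$, and \emph{all constants below are independent of $g$}. Fix fields and $f$ with $\Var W_f>K\|f\|^2$.

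\emph{Step 1: a local lower bound on the variance.} The operator $I-P_u$ annihilates functions that do not depend on $x_u$. Otherwise, it at most doubles the supremum norm and adds at most $\Delta r$ variables. So for $k\ge1$, the function $\Lg^{k-1}f_v$ is a sum of at most $C^k(k-1)!$ terms, each bounded by $2^k\|f_v\|_\infty$ and involving at most $Ck$ variables. A term contributes to $\langle f_u,\Lg^kf_v\rangle=\langle(I-P_u)f_u,\Lg^{k-1}f_v\rangle$ only if it involves $u$. Thus the symmetric matrix with entries $|\langle f_u,\Lg^kf_v\rangle|/(\|f_u\|_\infty\|f_v\|_\infty)$ vanishes beyond distance $k$ and has row sums at most $C^kk!$. In particular,
\[
\langle W_f,\Lg^kW_f\rangle\le C^kk!\,\|f\|^2.
\]

Let $\omega$ be the spectral measure of $W_f-\E W_f$ with respect to $\Lg$. By Lemma~\ref{LemMix}(b), it is supported on $[c_0,\infty)$ for a constant $c_0>0$. The moment bound gives $\int e^{4cx}\,d\omega\le C\|f\|^2$ for a small constant $c$. By the classical weighted approximation theorem, polynomials times $e^{-cx}$ are uniformly dense among continuous functions on $[c_0,\infty)$ vanishing at infinity. Approximating $e^{-cx}/x$, we obtain a polynomial $p$, depending only on the constants, with $\int(1-xp(x))^2\,d\omega\le\|f\|^2$.

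Set $P(x)=1-(1-xp(x))^2$ and $R=\deg P$. Then $P(0)=0$, $P\le1$, and
\[
Q(f):=\langle W_f,P(\Lg)W_f\rangle\ge\Var W_f-\|f\|^2>(K-1)\|f\|^2.
\]

\emph{Step 2: equalizing the sizes of the $f_v$.} In the expansion of $Q(f)$, the term for a pair $u,v$ vanishes beyond distance $R$, and is otherwise at most $C\|f_u\|_\infty\|f_v\|_\infty$ in absolute value. Cut the real line into intervals of length $T$, with a uniform random offset, and group the variables with $f_v\ne0$ by the interval containing $\log\|f_v\|_\infty$. Two variables with norms $a$ and $b$ are separated with probability at most $|\log(a/b)|/T$, and $ab|\log(a/b)|\le a^2+b^2$. So the terms between different groups have expected total size at most $C\|f\|^2/T$, which is at most $\|f\|^2$ for a large constant $T$.

Hence we may restrict $f$ to some group $S$ and retain $Q(f)>(K-2)\|f\|^2$. After rescaling, $e^{-T}\le\|f_v\|_\infty\le1$ on $S$, so $|S|\le C\|f\|^2$.

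\emph{Step 3: passing to a small model.} We have $Q(f)=\E_\mu\Theta$, where $\Theta$ is the sum of $f_u\,P(\Lg)f_v$ over pairs $u,v\in S$ within distance $R$. Let $U$ be the set of variables within distance $R$ of $S$. Choose a configuration outside $U$ whose conditional distribution $\nu$ satisfies $\E_\nu\Theta\ge\E_\mu\Theta$.

Let $\nu_s\propto e^{sW_f}\nu$, and define $\Theta_s$ like $\Theta$, using the operator $\Lg$ of $\nu_s$. Only updates in $U$ occur in $\Theta$, so $\Theta_0=\Theta$. For $|s|\le1$, each update probability changes by $O(|s|)$, so $\|\Theta_s-\Theta\|_\infty\le C|s||S|$. By Lemma~\ref{LemMix}(a),
\[
\Big|\frac{d}{ds}\E_{\nu_s}\Theta\Big|=\big|\Cov_{\nu_s}(W_f,\Theta)\big|\le C|S|.
\]
Since $P(0)=0$ and $P\le1$, there is therefore a constant $s_0>0$ such that
\[
\Var_{\nu_s}W_f\ge\E_{\nu_s}\Theta_s\ge(K-3)\|f\|^2\qquad\text{for }|s|\le s_0.
\]
Integrating twice, the function $A$ associated with $\nu$ satisfies
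\[
A(s_0)+A(-s_0)\ge(1/\rho+1)s_0^2\|f\|^2.
\]
But $\nu$ is a strong-field limit of the model formed by $U$ and the factors meeting it. That model has girth at least $g$ and at most $C|S|\le C\|f\|^2$ variables. So~\eqref{EqnSecondDiff} gives $s_0^2\le Cg^{-1/5}$, which is false for large $g$. \qed

\section{Proof of Corollary~\ref{CorFixed}}
\label{AppSumProduct}

Theorem~\ref{ThmSuff} gives (i)$\Rightarrow$(iii). Assume (iii). Letting $\epsilon\to0$ in the mixing bound shows that Glauber dynamics has spectral gap at least $c/n$. Thus $\Var W_f\le C\langle W_f,\Lg W_f\rangle\le C\|f\|^2$, which rules out the conclusion of Lemma~\ref{LemJump} for small $s$. So $B$ always has a unique maximizer, since a maximizer is determined by its node marginals. Lemma~\ref{LemBasic}(c) now gives (i), and Lemma~\ref{LemBasic}(b) gives (ii). Finally, (ii)$\Rightarrow$(i) follows from Lemma~\ref{LemBasic}(b) and (c). \qed

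\section{Details for Section~\ref{SecExamples}}
\label{AppExamples}

\paragraph{Example~\ref{ExPair}.} Here $\lambda-1$ is the supremum over tilts of the maximal correlation between the two variables. Any two conditional laws of one variable given the other have a log ratio with oscillation at most $4J$, and hence total variation distance at most $\tanh J$. Both conditional expectation operators therefore contract oscillation by a factor $\tanh J$. The squared maximal correlation is an eigenvalue of their product, so it is at most $\tanh^2J$. Equality is approached by tilts that concentrate on an extremal $2\times2$ submatrix with uniform marginals.

\paragraph{Example~\ref{ExStar}.} Let $\vartheta=\tanh\beta$. Under any tilt, the correlation of $x_1$ with $x_i$ lies in $[0,\vartheta]$, and the correlation of two other coordinates is a product of two such numbers. All are maximal at zero field. There, $u=\lambda-1$ is the positive root of $u^2=(r-2)\vartheta^2u+(r-1)\vartheta^2$. So $\lambda\le2$ exactly when $(2r-3)\vartheta^2\le1$.

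\paragraph{Example~\ref{ExCluster}.} For small $t>0$, consider
\[
\psi_{a,b,c}=\exp\big(t\,[a(x_1x_2+x_3x_4)+b(x_1x_3+x_2x_4)+c(x_1x_4+x_2x_3)]\big).
\]
At zero field, $\E x_1x_2=at+2bct^2+O(t^3)$, and similarly for the other pairs. The all-ones vector is an eigenvector of the correlation matrix, and its eigenvalue $\lambda_1$ satisfies
\[
1-1/\lambda_1=(a+b+c)t-(a^2+b^2+c^2)t^2+O(t^3).
\]

Let $\psi=\psi_{4,-1,2}$ and $\psi'=\psi_{-1,4,2}$. For either one, the coupling matrix $J$ has eigenvalues $5,3,-1,-7$, and the top eigenvector is constant. Under fields $h$, the correlation matrix is $I+t\Sigma J\Sigma+O(t^2)$ uniformly, where $\Sigma=\operatorname{diag}(1/\cosh h_i)$. The top eigenvalue of $\Sigma J\Sigma$ is at most $5$, with equality only at $\Sigma=I$. So nearly maximizing fields tend to zero as $t\to0$. The second-order coefficient of the top eigenvalue is continuous near $h=0$, so
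\[
1-1/\lambda(\psi)=1-1/\lambda(\psi')=5t-21t^2+o(t^2).
\]
On the other hand, $\psi\psi'=\psi_{3,3,4}$, so $1-1/\lambda(\psi\psi')\ge10t-34t^2+O(t^3)$.

For large even $\Delta$, choose the small solution $t$ of $1/\Delta=5t-19t^2$. Then $\lambda<\frac{\Delta}{\Delta-1}$ on a neighborhood $\Gamma$ of $\{1,\psi,\psi'\}$, while $1-1/\lambda(\psi\psi')>2/\Delta$. Place $\Delta/2$ copies each of $\psi$ and $\psi'$ on the same four variables, and cluster them in pairs $\{\psi,\psi'\}$. By~\eqref{EqnSplit} and Lemma~\ref{LemEigen} with $w=1-2/\Delta$, this approximation is not concave.

\end{document}
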